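# A Short Stability Proof for Model Reference Adaptive Control Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the stability theorem of Tohidi, Yildiz and Kolmanovsky for adaptive control allocation with element-wise projection. The setting is theirs: constant actuator effectiveness between zero and one, a bounded disturbance, a Hurwitz reference model, and initial parameters within the projection bounds. The virtual control is assumed bounded only when the ideal parameters lie outside the inner projection box. One estimate gives all four of their convergence sets, with their constants and exponential rate. The required bound on the Lyapunov matrix follows from the Cayley–Hamilton theorem. We also give a short proof that their sliding mode controller tracks a bounded reference, provided that the internal dynamics is stable, the switching gain dominates the allocation error, and there is enough control authority.

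## Nomenclature

| Symbol | Meaning |
|---|---|
| $\theta,\ \theta^*$ | Adaptive and ideal parameter matrices |
| $\Omega,\ \Omega_0,\ \theta_c$ | Projection box, inner box, and their common center |
| $C$ | Constant comparison matrix in $\Omega_0$ |
| $R(C)$ | Largest Frobenius distance from $C$ to a point of $\Omega$ |
| $\gamma,\ \ell$ | Adaptation gain and reference model feedback gain |
| $\bar L,\ M$ | Bounds on the disturbance and on the virtual control |

## 1 Introduction

A control allocator converts the total effort requested by a controller into commands for a redundant set of actuators. Such redundancy is common in aircraft, marine vessels and road vehicles. The commands may be computed by a generalized inverse, by online optimization, or by a dynamical system; see the survey [6].

When the effectiveness of the actuators is unknown, the allocator can be made adaptive [10]. Tohidi, Yildiz and Kolmanovsky [12] introduced a model reference design whose parameters are confined to a box by projection [7, 8]. Their main result, Theorems 1–3 of [12], states that the error converges exponentially to an explicit compact set. It has four cases: the reference model is open loop or closed loop, and the ideal parameters are inside or outside the inner box. The journal version [13] keeps the distinction between inside and outside, and rate limits are treated in [11].

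The proof in [12] follows Gibson, Annaswamy and Lavretsky [3, 4] and measures the parameter error from the ideal matrix. When that matrix is outside the inner box, the projection term can have the wrong sign, so an extra trace inequality and a second Lyapunov estimate are needed. The explicit constants come from a cited bound on the Lyapunov matrix. In [3, Lemma 5], that bound is obtained by integrating a matrix exponential estimate, which is itself quoted from elsewhere [3, Lemma 25].

This paper proves the same result, under the same hypotheses, with three simplifications.

1. The parameter error is measured from a point of the inner box. If the ideal matrix is not such a point, we use the center. The projection term then always has the right sign, and the extra inequality and the second estimate are not needed.
2. The Lyapunov matrix is bounded directly from its equation, by Cauchy–Schwarz and Cayley–Hamilton. This replaces the matrix exponential estimate and its integration, and it covers both reference models at once.
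3. Both required properties of the projection are read off from one scalar identity.

The quadratic Lyapunov function and the completion of the square are standard, and are used as in [3, 12]. The two projection properties are also known [7, 8]. Treating a parameter mismatch as a disturbance is a familiar device in robust adaptive control [5], as is comparison with an arbitrary feasible point in online optimization [14]. The products of factors in Lemma 2 are those of Putzer's formula [9] and of the Gel'fand–Shilov estimate [2]. Our contribution is the shorter proof obtained from these ideas. It uses no result of the cited papers.

Section 2 contains two lemmas, and Section 3 proves the main theorem. Section 4, which that proof does not need, treats the outer loop. Section 5 is a summary. The offline optimization that selects the projection bounds in [12, Section 4] is not revisited.

## 2 Background

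We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $q^+=\max(q,0)$. Solutions are absolutely continuous, and differential relations hold almost everywhere.

Fix bounds $\theta_{\min,ij}<\theta_{\max,ij}$ and tolerances $0<\zeta_{ij}<h_{ij}$, where $h_{ij}=(\theta_{\max,ij}-\theta_{\min,ij})/2$. They define two boxes in $\mathbb R^{r\times m}$,

$$
\Omega=\prod_{i,j}[\theta_{\min,ij},\,\theta_{\max,ij}],\qquad
\Omega_0=\prod_{i,j}[\theta_{\min,ij}+\zeta_{ij},\,\theta_{\max,ij}-\zeta_{ij}],
$$

with a common center $\theta_c$. For any $C\in\mathbb R^{r\times m}$, let

$$
R(C)=\max_{\theta\in\Omega}\|\theta-C\|_F=\Big(\sum_{i,j}\big(h_{ij}+|C_{ij}-\theta_{c,ij}|\big)^2\Big)^{1/2}. \tag{1}
$$

The projection of [12] acts on each entry separately. With the indices dropped, it is

$$
\operatorname{Proj}(\theta,Y)=
\begin{cases}
(1-f(\theta))Y&\text{if } f(\theta)>0\text{ and }Yf'(\theta)>0,\\
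Y&\text{otherwise,}
\end{cases}
$$

where

$$
f(\theta)=\frac{(\theta-\theta_{\min}-\zeta)(\theta-\theta_{\max}+\zeta)}{(\theta_{\max}-\theta_{\min}-\zeta)\,\zeta}.
$$

The convex parabola $f$ vanishes at the ends of the inner interval and equals $1$ at $\theta_{\min}$ and $\theta_{\max}$.

**Lemma 1.** Let $\dot\theta=\gamma\operatorname{Proj}(\theta,Y)$, with $\gamma>0$ and $\theta(0)\in\Omega$. Then $\theta(t)$ stays in $\Omega$, and for every $C\in\Omega_0$ and all $i,j$,

$$
(\theta_{ij}-C_{ij})\,\dot\theta_{ij}\le\gamma\,(\theta_{ij}-C_{ij})\,Y_{ij}. \tag{2}
$$

**Proof.** Drop the indices and put $q=(\theta-C)Y$. Since $C$ lies between the roots of $f$, the numbers $f'(\theta)$ and $\theta-C$ have the same sign whenever $f(\theta)>0$. Hence

$$
(\theta-C)\,\dot\theta=\gamma\,\big(q-f(\theta)^+q^+\big).
$$

The right side is at most $\gamma q$, which is (2). It is nonpositive when $f(\theta)\ge1$. Thus $|\theta-C|$ cannot increase while $\theta$ is outside $[\theta_{\min},\theta_{\max}]$, so $\theta$ cannot leave this interval. ∎

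For a Hurwitz matrix $\bar A\in\mathbb R^{r\times r}$, let $P$ be the symmetric positive definite solution of

$$
\bar A^TP+P\bar A=-I_r. \tag{3}
$$

Let $\nu_1,\dots,\nu_r$ be the eigenvalues of $\bar A$, with multiplicity, and define

$$
\bar\sigma=-\max_k\operatorname{Re}\nu_k,\qquad
\bar s=-\tfrac12\lambda_{\min}(\bar A+\bar A^T),\qquad
\bar a=\|\bar A\|. \tag{4}
$$

**Lemma 2.** The matrix $P$ satisfies

$$
2\bar s\,\lambda_{\min}(P)\ge1,\qquad
\|P\|\le\frac1{2\bar\sigma}\Big(1+\frac{2\bar a}{\bar\sigma}\Big)^{2r-2}.
$$

**Proof.** Evaluating (3) at a unit eigenvector $\xi$ for $\lambda_{\min}(P)$ gives $1=-2\lambda_{\min}(P)\,\xi^T\bar A\xi\le2\bar s\,\lambda_{\min}(P)$.

For the second bound, write $|\xi|_P=(\xi^HP\xi)^{1/2}$ on $\mathbb C^r$. Take a unit vector $\xi_0$ and set $\xi_{k+1}=(\bar A-\nu_{k+1}I_r)\xi_k$ for $0\le k<r$. Then $\|\xi_k\|\le(2\bar a)^k$, and $\xi_r=0$ by the Cayley–Hamilton theorem. Evaluating (3) at $\xi_k$ gives

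$$
-2\operatorname{Re}\nu_{k+1}\,|\xi_k|_P^2=\|\xi_k\|^2+2\operatorname{Re}\big(\xi_k^HP\xi_{k+1}\big).
$$

By Cauchy–Schwarz, $2\bar\sigma|\xi_k|_P^2\le\|\xi_k\|^2+2|\xi_k|_P\,|\xi_{k+1}|_P$. For nonnegative numbers, $t^2\le b^2+ct$ implies $t\le b+c$. Therefore

$$
|\xi_k|_P\le\frac{(2\bar a)^k}{\sqrt{2\bar\sigma}}+\frac{|\xi_{k+1}|_P}{\bar\sigma}.
$$

Iterating until $\xi_r=0$, we obtain

$$
|\xi_0|_P\le\frac1{\sqrt{2\bar\sigma}}\sum_{k=0}^{r-1}\Big(\frac{2\bar a}{\bar\sigma}\Big)^k\le\frac1{\sqrt{2\bar\sigma}}\Big(1+\frac{2\bar a}{\bar\sigma}\Big)^{r-1}.
$$

Squaring and maximizing over $\xi_0$ gives the claim. ∎

## 3 Model Reference Adaptive Control Allocation

The plant of [12] is

$$
\dot x=Ax+B_v(B\Lambda u+\bar d). \tag{5}
$$

Here $B\in\mathbb R^{r\times m}$ is known, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ is unknown and constant with $0\le\lambda_j\le1$, and $\bar d$ is measurable with $\|\bar d(t)\|\le\bar L$. Given a measurable, locally bounded virtual control $v(t)\in\mathbb R^r$, the allocator is

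$$
u=\theta^Tv,\qquad
\dot y=A_my+B\Lambda u+\bar d-v,\qquad
\dot y_m=A_my_m+\ell e,\qquad e=y-y_m,
$$

where $A_m$ is Hurwitz and $\ell\ge0$. The reference model is open loop for $\ell=0$ and closed loop for $\ell>0$.

Put $\bar A=A_m-\ell I_r$, and define $P,\bar\sigma,\bar s,\bar a$ by (3) and (4). The error equation and the adaptive law, with gain $\gamma>0$, are

$$
\dot e=\bar Ae+(B\Lambda\theta^T-I_r)v+\bar d,\qquad
\dot\theta=\gamma\operatorname{Proj}(\theta,Y),\qquad Y=-ve^TPB. \tag{6}
$$

The right sides are locally Lipschitz in $(e,\theta)$. If $\theta(0)\in\Omega$, the solution exists for all $t\ge0$, because $\theta$ stays in $\Omega$ and $e$ then solves a linear equation with a locally bounded input.

As in [12], assume that there is an ideal matrix $\theta^*$ with $B\Lambda\theta^{*T}=I_r$, whose entries lie in intervals $[\theta^*_{\min,ij},\theta^*_{\max,ij}]$. The constants of [12] are

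$$
\begin{aligned}
\tilde\theta_{\max}^2&=\sum_{i,j}(\theta_{\max,ij}-\theta_{\min,ij}-\zeta_{ij})^2,\\
\tilde\theta_{\rm MAX}^2&=\sum_{i,j}\max\big(|\theta^*_{\max,ij}-\theta_{\min,ij}|,\ |\theta^*_{\min,ij}-\theta_{\max,ij}|\big)^2,\\
\bar m&=\tfrac32\,(1+4\bar a/\bar\sigma)^{r-1}.
\end{aligned}
$$

We abbreviate $\mu=\bar s+\ell$ and $K=\bar m^2/(\bar\sigma+2\ell)$.

**Theorem 1** (Theorems 1–3 of [12]). Consider (6) under the assumptions above, with any $e(0)\in\mathbb R^r$ and $\theta(0)\in\Omega$.

(i) If $\theta^*\in\Omega_0$, set

$$
\Theta=\tilde\theta_{\max},\qquad
\beta=4\mu K\Big(\frac{\mu\Theta^2}{\gamma}+2K^2\bar L^2\Big).
$$

(ii) If $\|v(t)\|\le M$ for all $t$, whether or not $\theta^*\in\Omega_0$, set

$$
\Theta=\tilde\theta_{\rm MAX},\qquad
\beta=4\mu K\Big(\frac{\mu\Theta^2}{\gamma}+4K^2\bar L^2+4rK^2\Theta^2\|B\|^2M^2\Big).
$$

In either case, for all $t\ge0$,

$$
\|\theta(t)-\theta^*\|_F\le\Theta,\qquad
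\|e(t)\|^2\le\beta+2\mu K\|e(0)\|^2\exp\Big(-\frac t{2K}\Big). \tag{7}
$$

In particular, $(e,\theta-\theta^*)$ is uniformly bounded and converges exponentially to the set $\{(e,\tilde\theta):\|e\|^2\le\beta,\ \|\tilde\theta\|\le\Theta\}$.

For $\ell=0$, the sets in (i) and (ii) are $E_1$ and $\hat E_1$ of [12]. For $\ell>0$, they are $E_2$ and $\hat E_2$.

**Proof.** In both cases, comparing entries shows that $R(\theta^*)\le\Theta$. Since $\theta(t)\in\Omega$ by Lemma 1, the first bound in (7) follows.

Fix $C\in\Omega_0$ and put $\phi=\theta-C$. Then

$$
\dot e=\bar Ae+B\Lambda\phi^Tv+w,\qquad w=(B\Lambda C^T-I_r)v+\bar d.
$$

Suppose that $\|w(t)\|\le D$ for all $t$. Write $p=\|P\|$ and let

$$
V=e^TPe+\frac1\gamma\sum_{i,j}\lambda_j\phi_{ij}^2,\qquad\text{so that}\qquad
V\le p\|e\|^2+\frac{R(C)^2}\gamma.
$$

By (2), the derivative of the second term of $V$ is at most $2\sum_{i,j}\lambda_j\phi_{ij}Y_{ij}=-2e^TPB\Lambda\phi^Tv$. This cancels the term containing $\phi$ in the derivative of $e^TPe$. With $c=R(C)^2/\gamma+4p^3D^2$, it follows that

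$$
\dot V\le-\|e\|^2+2pD\|e\|\le-\tfrac12\|e\|^2+2p^2D^2\le-\frac{V-c}{2p}.
$$

Thus $(V-c)\exp(t/(2p))$ is nonincreasing, and its initial value is at most $p\|e(0)\|^2$. Since $\|e\|^2\le2\bar sV$ by Lemma 2,

$$
\|e(t)\|^2\le2\bar s\Big(\frac{R(C)^2}\gamma+4p^3D^2\Big)+2\bar sp\,\|e(0)\|^2\exp\Big(-\frac t{2p}\Big). \tag{8}
$$

Because $A_m$ is Hurwitz, $\ell<\bar\sigma$, so Lemma 2 gives $p\le2\bar m^2/(9\bar\sigma)\le K$. Also $\bar s\le\mu$ and $1\le2\bar sp\le2\mu K$. Hence (8) implies

$$
\|e(t)\|^2\le4\mu K\Big(\frac{\mu R(C)^2}\gamma+2K^2D^2\Big)+2\mu K\|e(0)\|^2\exp\Big(-\frac t{2K}\Big). \tag{9}
$$

In case (i), take $C=\theta^*$. Then $w=\bar d$, and (9) with $D=\bar L$ gives (7).

In case (ii), take $C=\theta_c$. By (1), both $R(\theta_c)$ and $\|\theta_c-\theta^*\|_F$ are at most $R(\theta^*)\le\Theta$. Since $w=B\Lambda(\theta_c-\theta^*)^Tv+\bar d$, we may take $D=\bar L+\Theta\|B\|M$. Then $2D^2\le4\bar L^2+4\Theta^2\|B\|^2M^2$, and (9) gives (7), even without the factor $r$. ∎

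Since $e$ is bounded and $A_m$ is Hurwitz, $y_m$ and $y=y_m+e$ are bounded. So is $u$ whenever $v$ is bounded.

**Remark 1.** Estimate (8) does not involve $\theta^*$. For bounded $v$, it therefore holds even if $B\Lambda$ loses rank and no ideal matrix exists. If $\theta^*$ exists and $\|v\|\le M$, one may also take for $C$ the point of $\Omega_0$ nearest to $\theta^*$. This gives (8) with $R(C)\le\tilde\theta_{\max}$ and $D=\bar L+\|B\|M\operatorname{dist}_F(\theta^*,\Omega_0)$, a bound that does not jump as $\theta^*$ leaves $\Omega_0$.

**Remark 2.** The sets of [12] are derived with right side $-I_r$ in the Lyapunov equation. The proof of Theorem 3 there uses the solution of (3) in the adaptive law. We have followed both conventions.

In [12], the constants in $\mu$ and $K$ are computed from $\bar A$, whereas [3] uses the corresponding constants $\sigma,s,a$ of $A_m$. Theorem 1 holds with that choice too, since its proof needs only $\bar s\le\mu$ and $p\le K$. Indeed, $\bar s=s+\ell$, and the factors $\bar A-\nu_kI_r=A_m-(\nu_k+\ell)I_r$ have norm at most $2a$. The proof of Lemma 2 then gives $p\le(1+2a/\sigma)^{2r-2}/(2\sigma+2\ell)$, which suffices.

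## 4 Controller and Closed Loop Stability

With $u=\theta^Tv$, the plant (5) becomes

$$
\dot x=Ax+B_v(v+d),\qquad d=(B\Lambda\theta^T-I_r)v+\bar d. \tag{10}
$$

We use the structural assumptions of [12, Section 5].

**Assumption 1.** The state splits as $x=(x^{(1)},x^{(2)})\in\mathbb R^{n-r}\times\mathbb R^r$, with $B_v=[0\ \ I_r]^T$, and the block $A_{11}$ of $A$ is Hurwitz. The reference $y_{\rm ref}$ for $x^{(2)}$ is bounded and locally Lipschitz.

Write $A_2=[A_{21}\ \ A_{22}]$ and fix $\bar\lambda>0$. Define a nominal trajectory $\hat x$, with $\hat x(0)=x(0)$, and a nominal input $\hat v$ by

$$
\begin{aligned}
\hat x^{(2)}(t)&=x^{(2)}(0)\exp(-\bar\lambda t)+\tfrac2\pi\,y_{\rm ref}(t)\arctan(\bar\lambda t),\\
\dot{\hat x}^{(1)}&=A_{11}\hat x^{(1)}+A_{12}\hat x^{(2)},\qquad
\hat v=\dot{\hat x}^{(2)}-A_2\hat x.
\end{aligned}
$$

Then $\dot{\hat x}=A\hat x+B_v\hat v$ and $\hat x^{(2)}-y_{\rm ref}\to0$. Choose $\kappa,\alpha>0$ with $\|\exp(A_{11}t)\|\le\kappa\exp(-\alpha t)$, and let $X=\|x^{(2)}(0)\|+\sup_t\|y_{\rm ref}\|$. The definition of $\hat x^{(2)}$ and variation of constants give

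$$
\|\hat x^{(2)}\|\le X,\qquad
\|\hat x^{(1)}\|\le\kappa\|x^{(1)}(0)\|+\frac\kappa\alpha\|A_{12}\|X. \tag{11}
$$

The sliding surface of [12], which was inspired by [1], is $x^{(2)}=\hat x^{(2)}$. The control law of [12], with its saturation, reads

$$
v=\operatorname{sat}\big(\dot{\hat x}^{(2)}-A_2x-g\big),\qquad
g_i=\rho_i\operatorname{sign}\big(x_i^{(2)}-\hat x_i^{(2)}\big). \tag{12}
$$

Here $\operatorname{sat}$ clips the $i$th entry to $[-M_i,M_i]$, with $0<M_i\le\infty$, and $\operatorname{sign}(0)$ may take any value in $[-1,1]$. As in [12], we do not address the existence of solutions of this discontinuous system.

**Theorem 2.** Under Assumption 1, consider any solution of (10) and (12) on $[0,\infty)$ for which

$$
|d_i(t)|\le\rho_i,\qquad|\hat v_i(t)|+\rho_i\le M_i,\qquad i=1,\dots,r. \tag{13}
$$

Then $x=\hat x$, and the saturation never alters its argument. In particular, $x$ satisfies the bounds (11), and $x^{(2)}-y_{\rm ref}\to0$.

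**Proof.** Put $z=x-\hat x$, so that $v=\operatorname{sat}(\hat v-g-A_2z)$. By (13), $\operatorname{sat}$ fixes $\hat v-g$. Since $\operatorname{sat}$ is 1-Lipschitz, $v=\hat v-g+\eta$ with $\|\eta\|\le\|A\|\|z\|$. Hence $\dot z=Az+B_v(\eta+d-g)$. Moreover,

$$
z^TB_v(d-g)=\sum_i\big(z_i^{(2)}d_i-\rho_i|z_i^{(2)}|\big)\le0.
$$

It follows that $\frac d{dt}\|z\|^2\le4\|A\|\|z\|^2$. Since $z(0)=0$, we have $z\equiv0$, and the argument of $\operatorname{sat}$ is $\hat v-g$. ∎

Taking $M_i=\infty$ gives Theorem 5 of [12], with the conclusions of its Lemma 4.

**Remark 3.** For finite $M_i$, the hypotheses can be checked in advance. Saturation gives $|v_k|\le M_k$, and Lemma 1 gives $\theta(t)\in\Omega$ if $\theta(0)\in\Omega$. The first condition in (13) and the actuator limits $|u_j|\le u_{\max,j}$ therefore hold if, for all $\theta\in\Omega$ and all $i,j$,

$$
\sum_k\big|(B\Lambda\theta^T-I_r)_{ik}\big|M_k+\sup_t|\bar d_i|\le\rho_i,\qquad
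\sum_k|\theta_{kj}|M_k\le u_{\max,j}.
$$

Also, $|\hat v_i|\le\bar\lambda X+|\dot y_{{\rm ref},i}|+\|\operatorname{row}_i(A_2)\|\,\|\hat x\|$. By (11), the second condition in (13) holds if $\rho_i<M_i$ and if $x(0)$, $y_{\rm ref}$ and $\dot y_{\rm ref}$ are uniformly small enough. Under these conditions, Theorem 1(ii) and Theorem 2 together bound every signal in the loop.

## 5 Summary

The stability theorem for the allocator of [12] follows from a scalar projection identity, a Cayley–Hamilton recursion and one Lyapunov estimate. Its four cases differ only in the value of $\ell$ and in whether the comparison matrix is the ideal matrix or the center of the box. Under Assumption 1 and condition (13), the saturated outer loop follows its nominal trajectory exactly.

## References

[1] M. L. Corradini, A. Cristofaro and G. Orlando. Robust stabilization of multi input plants with saturating actuators. *IEEE Transactions on Automatic Control*, 55(2):419–425, 2010.

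[2] I. M. Gel'fand and G. E. Shilov. *Generalized Functions, Vol. 3: Theory of Differential Equations*. Academic Press, 1967.

[3] T. E. Gibson, A. M. Annaswamy and E. Lavretsky. Adaptive systems with closed-loop reference models: Stability, robustness and transient performance. arXiv:1201.4897, 2012.

[4] T. E. Gibson, Z. Qu, A. M. Annaswamy and E. Lavretsky. Adaptive output feedback based on closed-loop reference models. *IEEE Transactions on Automatic Control*, 60(10):2728–2733, 2015.

[5] P. A. Ioannou and J. Sun. *Robust Adaptive Control*. Prentice-Hall, 1996.

[6] T. A. Johansen and T. I. Fossen. Control allocation—a survey. *Automatica*, 49(5):1087–1103, 2013.

[7] E. Lavretsky, T. E. Gibson and A. M. Annaswamy. Projection operator in adaptive systems. arXiv:1112.4232, 2011.

[8] J.-B. Pomet and L. Praly. Adaptive nonlinear regulation: Estimation from the Lyapunov equation. *IEEE Transactions on Automatic Control*, 37(6):729–740, 1992.

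[9] E. J. Putzer. Avoiding the Jordan canonical form in the discussion of linear systems with constant coefficients. *American Mathematical Monthly*, 73(1):2–7, 1966.

[10] J. Tjønnås and T. A. Johansen. Adaptive control allocation. *Automatica*, 44(11):2754–2765, 2008.

[11] S. S. Tohidi and Y. Yildiz. Handling actuator magnitude and rate saturation in uncertain over-actuated systems: A modified projection algorithm approach. arXiv:2009.03024, 2020.

[12] S. S. Tohidi, Y. Yildiz and I. Kolmanovsky. Model reference adaptive control allocation for constrained systems with guaranteed closed loop stability. arXiv:1909.10036, 2019.

[13] S. S. Tohidi, Y. Yildiz and I. Kolmanovsky. Adaptive control allocation for constrained systems. *Automatica*, 121:109161, 2020.

[14] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of the 20th International Conference on Machine Learning*, 2003.
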